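# A NECESSARY AND SUFFICIENT ONE-STEP CONVERGENCE CONDITION FOR BOREL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Zangwill's necessary and sufficient convergence conditions refer to entire sequences of iterates, while his one-step conditions are sufficient but not necessary. We prove that a one-step condition of Palais–Smale type, together with the usual stopping rule, is both necessary and sufficient. This holds for every point-to-set procedure with Borel graphs on a complete separable metric space, and for every nonempty Borel solution set.

The result follows from a stronger theorem. Such a procedure, convergent or not, has a monotone real merit function that can stall, at any given level, only at cluster points of one actual run. The same function therefore also characterizes convergence of the whole sequence and finite termination. For closed maps in $E^n$ with a closed solution set the function can be taken of Baire class 2, and class 1 is not always possible. A companion theorem characterizes finite length.

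## Background and Summary

In 1968 Zangwill [18] proposed a uniform way to prove that algorithms converge, by means of a function $Z$ that improves as the algorithm proceeds. His Theorems 1 and 2 state that two conditions, I and II, are sufficient for convergence, and are necessary when the solution set is closed. Condition II, however, speaks of whole sequences of iterates, and for a convergent algorithm even a constant $Z$ satisfies it. It was soon objected [14] that the conditions restate the definition of convergence.

The version that became standard is his Corollary 1-1, which asks for a closed map and a continuous function that increases at each step. These hypotheses can be checked on single steps, but they are not necessary. As we shall see, they fail for the power method on a $2\times2$ matrix. Further one-step conditions were given by Polak [15], R. R. Meyer [12], G. G. L. Meyer [11] and Huard [6]. Tishyadhigama, Polak and Klessig [16] compared conditions of this kind and formulated a more general one. Does every convergent algorithm satisfy some such condition?

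The known converse theorems do not settle this. Converse Lyapunov theorems [8] assume stability. The converses of the contraction principle in [5] and, for point-to-set maps, in [17] assume locally uniform convergence. The theory of Conley and Auslander (see [1, 3]) needs no such assumption, but its continuous functions cannot improve strictly on the generalized recurrent set. That set may be the whole space even when every sequence of iterates converges. In program verification, progress measures [9, 10, 13] give complete one-step tests. They are built from ordinals, for a specification fixed in advance.

This paper shows that a condition of the type given in [16] is necessary, under a measurability hypothesis alone. The maps need not be closed, the solution set need not be closed or stable, and the space need not be compact. The main result, Theorem 2, does not even assume convergence. It constructs one real function whose behavior on single steps determines exactly the set of cluster points of the algorithm. Examples show that the measurability hypothesis cannot be omitted and that the Baire class obtained cannot be lowered.

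Three ideas in the proof are borrowed. The countable tree of approximate histories comes from the Kunen–Martin theorem (see [7, Section 31]). The transfinite removal of subtrees comes from progress measures [9, 10]. The passage from histories to states by taking an extreme value is familiar from infinite games [13]. The step we believe to be new is Lemma 4, which matches every level of a real function with a single branch of the tree, without reference to any target set.

## Procedures, Steps and Runs

We use the model of [18]. Let $(V,\rho)$ be a metric space and $\Omega\subset V$ the set of solutions. An iterative procedure consists of sets $V_k\subset V$ and successor sets $A_k(x)\subset V_{k+1}$ for $x\in V_k$, $k\ge1$. It stops when the successor set is empty. It is *autonomous* if $V_k=V$ and $A_k=A$ for all $k$. Otherwise we suppose, without loss, that $V_k$ contains only points that can be reached at stage $k$.

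The *steps* at stage $k$ are the elements of

$$G_k=\{(x,y)\mid x\in V_k\setminus\Omega,\ y\in A_k(x)\}.\tag{1}$$

A *run* is an infinite sequence $\{z^k\}_{k\ge m}$ with $(z^k,z^{k+1})\in G_k$ for all $k\ge m$. A *cluster point* of a sequence is the limit of a subsequence. In these terms, Zangwill calls the procedure a *convergent algorithm* when the following hold.

a) On stopping at $z$, it indicates that $z$ is a solution or that there is none. Every successor of a solution is a solution.

b) If some run lies in no compact set, then $\Omega=\emptyset$. If a run lies in a compact set, all its cluster points are solutions.

His Condition I consists of a) and the first sentence of b).

We call the procedure *Souslin* if each $G_k$ is empty or is a continuous image of a complete separable metric space. This holds whenever $V$ is complete and separable and both $\Omega$ and the graphs of the $A_k$ are Borel. Indeed, every nonempty Borel subset of a complete separable metric space is such an image [7, Theorem 13.7].

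It also holds if each $G_k$ is $\sigma$-compact, for $G_k$ is then the image of a countable disjoint union of compact spaces. The classical setting is of this kind: $V$ is a closed subset of $E^n$, $\Omega$ is closed, and $A$ is *closed* at every nonsolution $x$. The last phrase means that $x_j\to x$, $y_j\to y$ and $y_j\in A(x_j)$ imply $y\in A(x)$.

## The Convergence Condition

A *merit function* is a uniformly bounded sequence of functions $Z_k:V\to E^1$ such that

$$Z_{k+1}(y)\ge Z_k(x)\qquad\text{for all }(x,y)\in G_k.\tag{2}$$

It is *autonomous* if $Z_k=Z$ for all $k$. A sequence $\{x_j\}$ *stalls at level $c$* if there are stages $k_j\to\infty$ and steps $(x_j,y_j)\in G_{k_j}$ with

$$Z_{k_j}(x_j)\to c\qquad\text{and}\qquad Z_{k_j+1}(y_j)\le c\ \text{ for all }j.\tag{3}$$

Thus the steps start arbitrarily close to the level $c$ and fail to cross it. They are separate steps, and need not belong to any run.

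**Condition III.** There is a merit function for which every stalling sequence has a subsequence converging to a solution.

This is essentially the level-crossing condition of [16], with compactness built in as in the Palais–Smale condition. When both the procedure and $Z$ are autonomous the stages play no role. Condition III then forces $Z(y)>Z(x)$ on every step, since otherwise the constant sequence $x$ would stall at a nonsolution.

## Sufficient Conditions

Sufficiency is elementary, and we claim no novelty for it.

**Theorem 1.** A procedure that satisfies a) and Condition III is a convergent algorithm.

*Proof.* Along a run, $Z_k(z^k)$ increases to a finite limit $c$. Taking $y_j=z^{k_j+1}$ in (3) shows that every subsequence $\{z^{k_j}\}$ stalls at $c$. So every subsequence has a further subsequence converging to a solution. Hence the run has compact closure, and its cluster points are solutions. Q.E.D.

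On a compact $V$, the hypotheses of Zangwill's Corollary 1-1 imply Condition III. Given (3), pass to a subsequence with $x_j\to x$ and $y_j\to y$. Continuity gives $Z(y)\le c=Z(x)$. If $x$ were not a solution, closedness would give $y\in A(x)$, and so $Z(y)>Z(x)$.

## Necessary Conditions for Convergence

The last proof shows that runs stall, whatever the merit function. The main theorem supplies a merit function for which all stalling is accounted for by runs.

**Theorem 2.** Every Souslin procedure has a merit function, with values in $[0,1]$, that has the following property. For each level $c$ at which some sequence stalls, there is a run such that

i) every cluster point of every sequence stalling at $c$ is a cluster point of this run;

ii) if this run lies in a compact set, then each sequence stalling at $c$ lies in a compact set.

The merit function is autonomous if the procedure is. If every $G_k$ is $\sigma$-compact, the $Z_k$ can moreover be taken of Baire class at most 2.

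The statement and proof involve only the sets $G_k$. They apply to any sequence of Souslin subsets of $V\times V$, with "autonomous" meaning that $G_k$ does not depend on $k$. For instance one may use the full graphs of the $A_k$, if these are Souslin, and so choose the merit function before choosing $\Omega$.

We first fix notation. Assume that some $G_k$ is nonempty, as otherwise $Z=0$ will do. Let $P_k$ be a complete separable metric space mapped continuously onto $G_k$ by $p\mapsto(x(p),y(p))$.

- In the autonomous case put $P=P_1$. A *state* is a point of $V$, and $p$ *leads* from $x(p)$ to $y(p)$.
- In the general case let $P$ be the disjoint union of the $P_k$, again with a complete separable metric. A state is a pair $(k,x)$ with $x\in V$, and $p\in P_k$ leads from $(k,x(p))$ to $(k+1,y(p))$.

A *path* is a finite or infinite sequence in $P$ in which each term leads from the state to which the preceding term leads. The paths of length $n$ form a closed subset of $P^n$. The empty path is considered to end at every state. An infinite path $p_1,p_2,\dots$ yields the run $x(p_1),y(p_1),y(p_2),\dots$.

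In the trees below every node has finite depth, and a node may have countably many children.

**Lemma 3.** Let $\lambda$ map $P$ continuously into a metric space $(H,d)$. There is a countable rooted tree $T$ in which each node $s$ of depth $n$ carries a label $\ell(s)\in\lambda(P)$ and a nonempty closed set $F_s$ of paths of length $n$, such that:

T1) a path obtained by adding one term to a member of $F_s$ belongs to $F_{s'}$ for some child $s'$ of $s$;

T2) if $(p_1,\dots,p_n)\in F_s$ and $n\ge1$, then $d(\lambda(p_n),\ell(s))\le2^{-n}$;

T3) for each infinite branch $s_0,s_1,\dots$ from the root there is an infinite path with $(p_1,\dots,p_n)\in F_{s_n}$ for all $n$.

*Proof.* Add $d(\lambda(p),\lambda(q))$ to the metric of $P$. This preserves both the topology and completeness. Give $P^n$ the maximum metric.

The root carries the empty path and any label in $\lambda(P)$. Let $s$ have depth $n$. The paths of length $n+1$ that extend members of $F_s$ form a closed separable set. Write it as a union of at most countably many nonempty closed sets of diameter at most $2^{-n-1}$, and create one child for each. Label the child by the value of $\lambda$ at the last term of one of its paths. Then T1 and T2 hold.

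Given a branch, choose $\pi^n\in F_{s_n}$ for each $n$. For $m\ge n$, the first $n$ terms of $\pi^m$ form a member of $F_{s_n}$. Hence for each $i$ the $i$th terms of the $\pi^m$ form a Cauchy sequence, with a limit $p_i$. Since $F_{s_n}$ is closed, it contains $(p_1,\dots,p_n)$. Q.E.D.

Say that a node $s$ *reaches* a state $\sigma$ if some path in $F_s$ ends at $\sigma$. Call $\varphi:T\to[0,1]$ *increasing* if it is strictly larger at each child than at its parent. For an increasing $\varphi$ define

$$Z(\sigma)=\sup\{\varphi(s)\mid s\text{ reaches }\sigma\}.\tag{4}$$

Suppose that $s$ reaches $\sigma$ and that $p$ leads from $\sigma$ to $\sigma'$. By T1, some child $s'$ of $s$ carries a path with last term $p$. Therefore

$$\varphi(s)<\varphi(s')\le Z(\sigma').\tag{5}$$

Taking the supremum over $s$ gives $Z(\sigma)\le Z(\sigma')$. So (4) defines a merit function, where in the general case we put $Z_k(x)=Z((k,x))$. It remains to choose $\varphi$.

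A sequence of nodes $\{s_j\}$ *rises to $c$* if $\varphi(s_j)<c$ for all $j$ and $\varphi(s_j)\to c$.

**Lemma 4.** Let $T$ be a countable rooted tree with labels $\ell(s)$ in a compact metric space. There is an increasing $\varphi:T\to[0,1]$ with the following property. For each $c$ to which some sequence rises there is an infinite branch $B_c$ such that, for every sequence $\{s_j\}$ rising to $c$, the depth of $s_j$ tends to infinity and every cluster point of $\{\ell(s_j)\}$ is a cluster point of the labels along $B_c$.

*Proof.* Write $s\le t$ if $t$ is $s$ or a descendant of $s$, and let $[s,t]$ be the finite set of nodes from $s$ to $t$. A *subtree* is a set $Q$ that has a least element $r(Q)$, its root, and contains $[r(Q),t]$ for all $t\in Q$. For $s\in Q$, the set $Q_s=\{t\in Q\mid t\ge s\}$ is again a subtree.

*Splitting a subtree.* Let $Q$ be a subtree with root $r$, and let $\varepsilon>0$. We partition $Q\setminus\{r\}$ into subtrees $R_\beta$, indexed by the ordinals below some countable ordinal, so that

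$$\text{each label on }R_\beta\text{ is within }\varepsilon\text{ of a label on }[r,r(R_\beta)],\tag{6}$$

$$t\in R_\beta,\quad t'\in R_{\beta'},\quad t\le t'\quad\text{imply}\quad\beta'\le\beta.\tag{7}$$

Suppose that the $R_\alpha$ with $\alpha<\beta$ have been removed, and that the remainder $Q'$ is a subtree with root $r$. If $Q'=\{r\}$, stop. Otherwise take $t_1\in Q'\setminus\{r\}$. Given $t_i$, choose if possible $t_{i+1}\in Q'_{t_i}$ whose label is farther than $\varepsilon$ from every label on $[r,t_i]$. The labels of the $t_i$ are pairwise more than $\varepsilon$ apart, so by compactness the choice fails at some $t_i$. Put $R_\beta=Q'_{t_i}$. This gives (6).

Removing $R_\beta$ leaves a subtree with root $r$, and so does intersecting the remainders at a limit ordinal. As $Q$ is countable, the process stops at a countable ordinal. Finally, (7) holds because a node is removed together with all its remaining descendants.

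*Definition of $\varphi$.* We define subtrees called *blocks*, each with a nondegenerate closed interval. The only block of generation 0 is $T$, with $I(T)=[0,1]$. Let $Q$ be a block of generation $n$ with $I(Q)=[u,v]$. Put $\varphi(r(Q))=u$ and split $Q$ with $\varepsilon=2^{-n}$. The resulting $R_\beta$ are blocks of generation $n+1$. Give them disjoint closed intervals inside $(u,v)$ in reverse order, so that $I(R_\beta)$ lies to the left of $I(R_{\beta'})$ when $\beta'<\beta$. This is possible because every countable linear order, here that of the required endpoints, embeds in $(u,v)$.

The nodes of a block of generation $n$ have depth at least $n$. Hence every node is the root of exactly one block, and $\varphi$ is defined on all of $T$. Since the intervals are nested, $\varphi(Q)\subset I(Q)$ for every block $Q$.

Let $t'$ be a child of $t$, and let $Q$ be the block of highest generation containing both. If $t=r(Q)$, then $\varphi(t)<\varphi(t')$ by construction. Otherwise $t\in R_\beta$ and $t'\in R_{\beta'}$ with $\beta'\ne\beta$. By (7) we have $\beta'<\beta$, and again $\varphi(t)<\varphi(t')$. Thus $\varphi$ is increasing.

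*The branch of a level.* Suppose that some sequence rises to $c$. We find blocks $T=Q^0\supset Q^1\supset\cdots$, with $Q^n$ of generation $n$, such that every sequence rising to $c$ is eventually in $Q^n$.

Given $Q^n$, choose a sequence in $Q^n\setminus\{r(Q^n)\}$ whose values increase strictly to $c$. The indices $\beta$ of the parts $R_\beta$ containing its terms are nonincreasing. Being ordinals, they are eventually constant. For this final $\beta$, the interval $I(R_\beta)=[u,v]$ satisfies $u<c\le v$. Any sequence rising to $c$ is eventually in $Q^n$ with values in $[u,v]$, and the only nodes of $Q^n$ with such values are those of $R_\beta$. So we may take $Q^{n+1}=R_\beta$.

The roots $r_n=r(Q^n)$ satisfy $r_0<r_1<\cdots$ and determine an infinite branch $B_c$. Let $\{s_j\}$ rise to $c$. It is eventually in each $Q^n$, so its depths tend to infinity. Let $w$ be a cluster point of its labels. By (6) applied to $Q^{n+1}$, the point $w$ is within $2^{-n}$ of a label on the finite set $[r_n,r_{n+1}]$. These nodes lie on $B_c$ at depth at least $n$. As $n$ is arbitrary, $w$ is a cluster point of the labels along $B_c$. Q.E.D.

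*Proof of Theorem 2.* Let $V_0$ be the closure in $V$ of the set of all points $x(p)$ and $y(p)$. It is separable, so there is a homeomorphism $h$ of $V_0$ onto a subset of the Hilbert cube $(H,d)$, which is compact. Apply Lemma 3 with $\lambda(p)=h(y(p))$, take $\varphi$ from Lemma 4, and define $Z$ by (4).

Let $\{x_j\}$ stall at $c$, and let $\sigma_j$ be the state from which its $j$th step leads. Choose a node $s_j$ that reaches $\sigma_j$ and has $\varphi(s_j)>Z(\sigma_j)-1/j$. By (3) and (5), $\varphi(s_j)<c$ and $\varphi(s_j)\to c$. Thus $\{s_j\}$ rises to $c$. Its depths tend to infinity, so T2 gives

$$d(h(x_j),\ell(s_j))\to0.$$

By T3 the branch $B_c$ yields an infinite path, and hence a run $\{z^k\}$. We fix one such run for each $c$. By T2, the labels along $B_c$ have the same cluster points as $\{h(z^k)\}$. Lemma 4 now shows that

$$\text{every cluster point of }\{h(x_j)\}\text{ in }H\text{ is a cluster point of }\{h(z^k)\}.\tag{8}$$

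Since $V_0$ is closed and $h$ is a homeomorphism onto its image, i) follows.

Suppose that the run has compact closure $X$. By (8) and the compactness of $H$, every subsequence of $\{h(x_j)\}$ has a further subsequence converging to a point of $h(X)$. The corresponding subsequence of $\{x_j\}$ converges in $V$. This proves ii).

Finally, if the $G_k$ are $\sigma$-compact, choose $P$ to be $\sigma$-compact. Then each $F_s$ is $\sigma$-compact, and so is the set of states reached by any node other than the root. As $\varphi$ vanishes at the root, $Z_k$ is the supremum of countably many nonnegative multiples of indicator functions of compact sets. A maximum of finitely many of these is upper semicontinuous, hence of Baire class at most 1. The function $Z_k$ is the pointwise limit of such maxima. Q.E.D.

We can now replace Theorems 1 and 2 of [18].

**Corollary 2-1.** Consider a Souslin procedure.

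1. If $\Omega\neq\emptyset$, it is a convergent algorithm if and only if a) and Condition III hold.
2. Whether or not $\Omega$ is empty, it is a convergent algorithm if and only if Condition I holds and, for every compact $X\subset V$, Condition III holds for the steps $G_k\cap(X\times X)$.

For an autonomous procedure the merit functions can be taken autonomous.

*Proof.* In part 1, sufficiency is Theorem 1. Conversely, by b) every run lies in a compact set and clusters only at solutions. For the merit function of Theorem 2, the same is then true of every stalling sequence. This gives Condition III.

In part 2, the sets $G_k\cap(X\times X)$ are Souslin, being images of closed subsets of the $P_k$. Their runs are exactly the original runs that lie in $X$. By the argument just given, Condition III holds for these steps if and only if all such runs cluster only at solutions. Letting $X$ vary gives the second sentence of b). Q.E.D.

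In part 1 the separate compactness assumption on runs has disappeared, so no hypothesis about runs remains.

**Corollary 2-2.** For a Souslin procedure, the one merit function of Theorem 2 has all of the following properties.

1. The limits of convergent stalling sequences are exactly the cluster points of runs.
2. Every run lies in a compact set if and only if every stalling sequence does.
3. Every run converges if and only if every stalling sequence converges.
4. There is no run if and only if no sequence stalls.

*Proof.* Every subsequence of a run stalls. This gives one direction of each statement, and Theorem 2 gives the other. For part 3, note that a sequence converges exactly when it lies in a compact set and has only one cluster point. Q.E.D.

## Sharpness of the Conditions

### Measurability cannot be omitted

Let $V=[0,1]$ and $\Omega=\{0\}$. Well-order $V$ with 0 first, and let $A(x)$ be the set of points preceding $x$. The procedure always stops at 0 after finitely many steps, so it is a convergent algorithm with a closed solution set. We show that Condition III fails, even if $Z_k$ depends on $k$.

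Let $x_\alpha$, $\alpha<\omega_1$, be the first $\omega_1$ points, and let $\{Z_k\}$ be a merit function. For each $k$, the number $\sup\{Z_k(x_\alpha)\mid\beta\le\alpha<\omega_1\}$ is nonincreasing in $\beta<\omega_1$. It is therefore eventually equal to a constant $u_k$. One countable ordinal $\beta_0$ serves as the threshold for all $k$. For $\beta\ge\beta_0$, inequality (2) gives

$$u_k\le Z_{k+1}(x_\beta)\le u_{k+1}.$$

Hence the step $(x_{\beta_0+1},x_{\beta_0})$, taken at stages $1,2,\dots$, satisfies (3) with $c=\lim u_k$. So a constant sequence stalls at a nonsolution.

### Baire class 1 and uniform gain are not enough

Let $\Omega=\{0\}$, and let $V$ be the compact set

$$\{0\}\cup\{\pm1/n\mid n\ge1\}\cup[2,3]\cup\{4,5\}.$$

Choose distinct points $d_1,e_1,d_2,e_2,\dots$ in $[2,3]$ so that both $\{d_n\}$ and $\{e_n\}$ are dense there. The procedure stops at 0, and every other point has 0 as a successor. The remaining steps are, for all $n\ge1$,

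$$d_n\to1/n\to4\to5\to-1/n\to e_n,\qquad e_{n+1}\to-1/n.$$

Every sequence of iterates ends at 0, so the algorithm converges.

The map is closed at every nonsolution. At the isolated points this holds because the successor sets are closed. On $[2,3]$ it holds because each nonzero successor is an isolated point with only one predecessor in $[2,3]$. By Theorem 2, Condition III holds with an autonomous $Z$ of Baire class at most 2.

Any autonomous $Z$ satisfying Condition III increases strictly on steps, so

$$Z(d_n)<Z(4)<Z(5)<Z(e_m)\qquad\text{for all }n,m.$$

It is therefore discontinuous at every point of $[2,3]$. A function of Baire class 1 on an interval has a point of continuity. Hence class 2 is best possible.

The example also shows that Polak's condition [15] is not necessary. That condition requires the gain $Z(y)-Z(x)$ to be bounded away from zero near each nonsolution. But any real function that is nondecreasing on steps satisfies

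$$Z(5)\le Z(e_{n+1})\le Z(-1/n)\le Z(e_n).$$

So the gains on the steps $e_{n+1}\to-1/n$ tend to zero, and these steps start at a dense subset of $[2,3]$.

## Application of the Convergence Condition

### The Power Method

Let $V$ be the unit circle in $E^2$, and let $A(x)=Mx/|Mx|$, where $M(\xi,\eta)=(\xi+\eta,\eta)$. The solutions are the eigenvectors $\pm e$, with $e=(1,0)$. At a nonsolution, one step increases the ratio $t=\xi/\eta$ by 1.

Put $Z=\arctan t$ off $\Omega$, and $Z=\pi/2$ on $\Omega$. Along a stalling sequence $\arctan(t_j+1)-\arctan t_j\to0$. Hence $|t_j|\to\infty$, and Condition III holds.

Zangwill's Corollary 1-1 cannot be applied on $V$. Two-sided orbits pass from $-e$ to $e$ along the upper half circle, and from $e$ to $-e$ along the lower. A continuous function increasing strictly on steps would satisfy both $Z(-e)<Z(e)$ and $Z(e)<Z(-e)$.

### Continuous Single-Valued Algorithms

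The function just used is upper semicontinuous. This can always be arranged for continuous single-valued algorithms on compact spaces with closed solution sets, and by an explicit formula.

**Theorem 5.** Let $V$ be nonempty and compact, let $\Omega$ be closed, and let $A:V\to V$ be a continuous function defining a convergent algorithm. Then Condition III holds with an autonomous upper semicontinuous $Z$.

*Proof.* By a) and b), $\Omega\ne\emptyset$ and $\rho(A^kx,\Omega)\to0$ for every $x$. Let $N_m(x)$ be the number of $k\ge0$ with $\rho(A^kx,\Omega)>1/m$. This number is finite and is lower semicontinuous in $x$. The difference $N_m(x)-N_m(Ax)$ is 1 if $\rho(x,\Omega)>1/m$, and is 0 otherwise. Define

$$Z(x)=\sum_{m=1}^\infty2^{-m-N_1(x)-\cdots-N_m(x)}.\tag{9}$$

The series converges uniformly, so $Z$ is upper semicontinuous. Clearly $Z(Ax)\ge Z(x)$.

Every number in $(0,1]$ has exactly one representation of the form (9) with nonnegative integers $N_m$, namely its binary expansion with infinitely many ones. The numbers with prescribed $N_1,\dots,N_m$ form an interval $(u,v]$.

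Let $\{x_j\}$ stall at $c$, and fix $m$. Both $Z(x_j)$ and $Z(Ax_j)$ tend to $c$ without exceeding it. They therefore lie eventually in the interval $(u,v]$ that contains $c$. Then $N_m(x_j)=N_m(Ax_j)$, which means $\rho(x_j,\Omega)\le1/m$. Thus $\rho(x_j,\Omega)\to0$, and a subsequence converges to a solution. Q.E.D.

### Ascent Methods and Mixed Algorithms

Consider an autonomous Souslin procedure, and let $Z$ be given by Theorem 2. Suppose that a bounded objective $f$ is nondecreasing on steps. Then for each $\varepsilon>0$,

$$Z^\varepsilon=\varepsilon\left(\lfloor f/\varepsilon\rfloor+Z/2\right)$$

is a merit function with $|Z^\varepsilon-f|\le\varepsilon$. Its values lie in the separated intervals $[\varepsilon m,\varepsilon(m+\frac12)]$, with $m$ an integer. If (3) holds for $Z^\varepsilon$, then $c$ lies in one of these intervals, and eventually $\lfloor f(x_j)/\varepsilon\rfloor=\lfloor f(y_j)/\varepsilon\rfloor=m$ for the corresponding $m$. So a tail of $\{x_j\}$ stalls for $Z$ at level $2(c/\varepsilon-m)$, and $Z^\varepsilon$ inherits i) and ii). Thus, if such a method converges and $\Omega\ne\emptyset$, an arbitrarily small uniform perturbation of its own objective satisfies Condition III.

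Zangwill [19] also studied mixed algorithms, in which the steps of a basic procedure are interspersed with other moves that do not decrease $Z$. Let $\{w^k\}$ be any sequence with $Z(w^k)$ nondecreasing, and suppose that $(w^k,w^{k+1})$ is a step for all $k$ in an infinite set $K$. Then $\{w^k\}_{k\in K}$ stalls. By Theorem 2, its cluster points all belong to a single run of the basic procedure. Every autonomous Souslin procedure therefore has a scalar acceptance test under which it can be mixed with arbitrary other moves.

### Finite Length and Sufficient Increase

Many convergence proofs show that some quantity is summable along runs. For the Kurdyka–Łojasiewicz method [2] it is the step length $\rho(x,y)$. For a single-valued map, finite length is equivalent to an inequality of Caristi type, with the remaining length as potential (see [4]). For a point-to-set map the supremum of the remaining lengths can be infinite even though every run has finite length. The construction above removes this difficulty.

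**Theorem 6.** Consider a Souslin procedure and a continuous $g:V\times V\to[0,\infty)$. Then $\sum_kg(z^k,z^{k+1})<\infty$ on every run if and only if there is a merit function with the following property. For each real $c$ there is a $\delta>0$ such that, for all $k$ and all $(x,y)\in G_k$,

$$c-\delta<Z_k(x)\le Z_{k+1}(y)\le c\quad\text{implies}\quad Z_{k+1}(y)-Z_k(x)\ge\delta\,g(x,y).\tag{10}$$

For an autonomous procedure the merit function can be taken autonomous.

*Proof.* For sufficiency, take $c=\lim Z_k(z^k)$ and sum (10) over a tail of the run.

For necessity, we may assume that $P$ is nonempty. Apply Lemma 3 with $\lambda(p)=g(x(p),y(p))$. Give each node $s$ of depth $n\ge1$ the positive weight $w(s)=\ell(s)+2^{-n}$. By T2, every path in $F_s$ satisfies

$$\lambda(p_n)\le w(s)\le\lambda(p_n)+2^{1-n}.$$

By T3, the weights are then summable along every branch.

For $s\le t$ let $W(s,t)$ be the total weight of $[s,t]\setminus\{s\}$. Every subtree $Q$ has a node $s$ with $W(s,t)\le1$ for all $t\in Q_s$, since otherwise we could build a branch of infinite weight. Remove such sets $Q_s$ from $T$ successively, as in Lemma 4, until nothing is left. This partitions $T$ into countably many subtrees $R_\beta$ satisfying (7). Give them disjoint nondegenerate intervals $[u_\beta,v_\beta]\subset[0,1]$ in reverse order, and put

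$$\varphi(t)=u_\beta+(v_\beta-u_\beta)\,W(r(R_\beta),t)\qquad\text{for }t\in R_\beta.$$

By (7) and the positivity of the weights, $\varphi$ is increasing. Define $Z$ by (4), and fix $c$.

If no sequence rises to $c$, choose $\delta$ so that $\varphi$ has no value in $(c-\delta,c)$. By (4) and (5), no step then meets the hypothesis of (10).

Otherwise, as in Lemma 4, we have $u_\beta<c\le v_\beta$ for some $\beta$. Put $\delta=c-u_\beta$, and take a step that meets the hypothesis of (10). Let $s$ be any node that reaches its initial state and has $\varphi(s)>u_\beta$, and let $s'$ be the child in (5). Both values lie in $(u_\beta,c]$, so both nodes lie in $R_\beta$. Hence

$$Z_{k+1}(y)\ge\varphi(s')=\varphi(s)+(v_\beta-u_\beta)\,w(s')\ge\varphi(s)+\delta\,g(x,y).$$

Taking the supremum over $s$ gives (10). Q.E.D.

## Conclusion

For Souslin procedures that have a solution and obey the stopping rule a), convergence is equivalent to a condition on single steps and one real merit function. Within this class no other sufficient condition, whether or not it uses a monotone function, can apply to more algorithms. Theorem 2 is an existence theorem, and its transfinite construction gives no practical method for finding the merit function. It does show that a proof of convergence of the form Zangwill proposed always exists, once continuity and closedness are replaced by the crossing of levels.
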